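# Supermodularity and the Possible Shapes of Pareto Fronts in Timely Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules that classify patients during monitoring are judged by sensitivity, specificity and expected cost, and the best attainable triples form a Pareto front. With a single look at the data, the possible fronts are exactly the concave ROC curves. We ask which surfaces are possible in the sequential problem. We show that convexity is not the only restriction: for arbitrarily dependent observations, the minimal cost is a supermodular function of sensitivity and specificity. We then prove two converses. Near any point where it satisfies the necessary conditions strictly, a smooth surface coincides with the front of a monitoring process. Globally, every supermodular surface is reproduced by a monitoring process up to a factor $1\pm\varepsilon$ in cost and factors of order $1/\varepsilon$ in the error rates, with universal constants. On the scale of error exponents the characterization is therefore exact. Examples show that the global converse needs some slack, and that no fixed slack suffices for surfaces that are only convex.

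**Keywords:** Pareto front; ROC curve; sequential testing; supermodularity.

## 1. Introduction

A clinician who follows a patient over time can buy accuracy with further observation. Qiu, Zheng and Zhao (2026) treat this choice as an optimization problem with three objectives: sensitivity, specificity and monitoring cost. They derive the optimal rules, learn them with recurrent networks, and display the resulting Pareto fronts as heatmaps. To interpret such a display, one would like to know what a true front can look like. For a single test the answer is classical. Optimal ROC curves are concave, and every concave ROC curve is optimal for some marker (see Dong, Roth and Su, 2022). A dent in a fitted curve thus reveals a suboptimal rule, whatever the data distribution. To our knowledge, the corresponding question for the three-way front has not been studied.

Sequential analysis has mostly started from a model and derived its optimal tests. Wald and Wolfowitz (1948) did so for independent and identically distributed data. Novikov (2009) and Fauss and Zoubir (2015) gave Lagrangian treatments of dependent data, and Ebihara et al. (2025) and Foo and Chang (2026) apply backward induction to early classification. The general restriction on shape that underlies the Lagrangian approach is convexity. Asymptotic theory gives explicit fronts when the log-likelihood ratio obeys a suitable law of large numbers (Lai, 1981; Tartakovsky, 2024). To first order, those fronts are sums of one term for each error rate.

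The closest inverse results that we know come from information economics. Morris and Strack (2019) describe the costs generated by observing a Brownian signal at a price that depends on the current posterior. For two hypotheses, their family is indexed by a function of one variable. Bloedel and Zhong (2020) study the costs that arise when the observer also chooses the experiments. In timely classification the law of the data is arbitrary, and the observer chooses only when to stop and what to declare.

We show that this setting imposes an additional restriction, supermodularity: a gain in sensitivity costs at least as much at high specificity as at low specificity. The proof uses sequential versions of the AND and OR combinations of diagnostic tests (Marshall, 1989), in the spirit of lattice programming (Topkis, 1978). Most of our work goes into two converses, which build a monitoring process from a prescribed surface. One is exact and local, a form of answer familiar from the theory of aggregate demand (Chiappori and Ekeland, 1999). The other is global and holds up to universal factors.

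Section 2 states the results and Section 3 describes the two constructions. Section 4 gives examples, including a check on fitted rules. Section 5 discusses what remains open. The Supplement contains the proofs.

## 2. The Shape of the Pareto Front

### 2.1. Sequential rules and the cost surface

A *monitoring process* consists of an outcome $Y\in\{0,1\}$, observations $X_1,\dots,X_T$, and cumulative costs $0=C_1<\dots<C_T$. The joint law of $(Y,X_{1:T})$ is unrestricted. Write $p_y=P(Y=y)>0$ and $P_y=P(\cdot\mid Y=y)$. We call the costs *linear* if $C_t=c(t-1)$ for some $c>0$. Up to the unit of cost, this is the choice made in the experiments of Qiu, Zheng and Zhao (2026).

A rule $\rho=(\tau,\varphi)$ consists of a stopping time $\tau\le T$ and a decision $\varphi\in\{0,1\}$ based on $X_{1:\tau}$. Both may use independent randomization. Its error rates and cost are
$$e_0(\rho)=P_0(\varphi=1),\qquad e_1(\rho)=P_1(\varphi=0),\qquad \gamma(\rho)=E\,C_\tau .$$
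For $\alpha=(\alpha_0,\alpha_1)\in[0,\infty)^2$, define the *cost surface*
$$\Gamma(\alpha)=\inf\{\gamma(\rho): e_0(\rho)\le\alpha_0,\ e_1(\rho)\le\alpha_1\},$$
with $\inf\emptyset=\infty$. This is the cost of specificity $1-\alpha_0$ and sensitivity $1-\alpha_1$. The Pareto front is the nondominated part of its graph. Inequalities between vectors are read coordinatewise.

We call $F:(0,\infty)^2\to[0,\infty]$ a *supermodular surface* if it is nonincreasing, vanishes whenever $\alpha_0\ge1$ or $\alpha_1\ge1$, and satisfies
$$F(\alpha_0,\alpha_1')+F(\alpha_0',\alpha_1)\le F(\alpha)+F(\alpha')\qquad\text{for all }\alpha\le\alpha'. \tag{2.1}$$
Apart from continuity, this says that $F$, written in terms of specificity and sensitivity, is the joint distribution function of a measure on the ROC square.

### 2.2. An exchange property

Given two rules, let $\rho\wedge\rho'$ declare negative as soon as either has done so, and positive once both have done so. Define $\rho\vee\rho'$ with the two decisions reversed. Randomizing among these combinations and the original rules lets us exchange error rates at no extra cost.

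**Proposition 2.1.** *Let $\rho,\rho'$ have error vectors $e,e'$. There are two rules with error vectors*
$$\big(\min(e_0,e_0'),\ \max(e_1,e_1')\big)\quad\text{and}\quad\big(\max(e_0,e_0'),\ \min(e_1,e_1')\big)$$
*whose costs add up to $\gamma(\rho)+\gamma(\rho')$.*

**Theorem 2.1.** *The cost surface of every monitoring process is a convex supermodular surface. If it is twice continuously differentiable near $\alpha\in(0,1)^2$, and $w=-\nabla\Gamma(\alpha)$, then*
$$\Gamma(\alpha)\ge0,\qquad \Gamma(\alpha)+w\cdot\alpha\le\min(w_0,w_1),\qquad \nabla^2\Gamma(\alpha)\succeq0,\qquad \partial_0\partial_1\Gamma(\alpha)\ge0. \tag{2.2}$$

The second condition says that the optimal rule is at least as good as the two constant decisions. The last has a graphical meaning. Plot specificity against cost at two fixed sensitivities. Then the horizontal distance between the curves cannot shrink as specificity rises.

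### 2.3. Converse results

The first converse shows that the strict form of (2.2) leaves no further local restriction, on derivatives of any order.

**Theorem 2.2.** *Let $F$ be three times continuously differentiable near $\alpha^*\in(0,1)^2$. Suppose it satisfies all four conditions in (2.2) strictly at $\alpha^*$, so that in particular its Hessian is positive definite. For every prevalence $p_1\in(0,1)$, there is a monitoring process with linear costs whose cost surface equals $F$ on a neighborhood of $\alpha^*$.*

The second converse concerns the whole surface and needs neither smoothness nor convexity.

**Theorem 2.3.** *Let $F$ be a supermodular surface, and let $\varepsilon,\alpha_{\min},p_1\in(0,1)$. There is a monitoring process with prevalence $p_1$, linear costs and finitely many histories such that*
$$(1-\varepsilon)\,F\!\left(\frac{4\alpha}{\varepsilon}\right)\ \le\ \Gamma(\alpha)\ \le\ (1+\varepsilon)\,F\!\left(\frac{\varepsilon\alpha}{400}\right)\qquad\text{for all }\alpha\in[\alpha_{\min},1]^2. \tag{2.3}$$

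The factors do not depend on $F$ or $\alpha_{\min}$. One process therefore follows the surface across arbitrarily many orders of magnitude of both error rates. On a logarithmic scale the slack disappears.

**Corollary 2.1.** *Let $g:(0,\infty)^2\to\mathbb R$ be continuous. There are monitoring processes whose cost surfaces satisfy $\Gamma_\lambda(e^{-\lambda x},e^{-\lambda y})\to g(x,y)$ for all $x,y>0$ as $\lambda\to\infty$ if and only if $g$ is nonnegative, nondecreasing and supermodular.*

Finally, neither the slack nor the hypothesis of Theorem 2.3 can be dropped.

**Proposition 2.2.**

1. *The function*
$$F(\alpha)=(1-3\alpha_0-\alpha_1)^++(1-\alpha_0-3\alpha_1)^++(1-3\alpha_0-3\alpha_1)^+$$
*is a convex supermodular surface. For some $\delta>0$, no cost surface is within $\delta$ of it throughout $[\delta,1]^2$.*

2. *For every $K\ge1$, there is a convex nonincreasing $F$, vanishing where $\alpha_0+\alpha_1\ge1$, such that no cost surface satisfies $K^{-1}F(K\alpha)\le\Gamma(\alpha)\le KF(\alpha/K)$ throughout $(0,1]^2$.*

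## 3. Constructing a Monitoring Process from a Surface

We describe a group of patients by its *masses* $(u,v)$, which are its probabilities under $P_0$ and $P_1$. All observations below can be coded as real numbers.

### 3.1. Strata with one delayed test

The local construction works with the weighted risk
$$\inf_\rho\{w_0e_0(\rho)+w_1e_1(\rho)+\gamma(\rho)\},\qquad w\ge0. \tag{3.1}$$
This is a reparametrization of the dual function of Qiu, Zheng and Zhao (2026). If $X_1$ assigns patients to strata, then (3.1) is the sum, or integral, of the contributions of the strata.

Consider a stratum with masses $(u,v)$ and one test. Suppose that testing the whole stratum adds $\kappa$ to the expected cost and splits it into groups with masses $(u_l,v_l)$. Its contribution is
$$\min\Big\{uw_0,\ vw_1,\ \kappa+\sum_l\min(u_lw_0,v_lw_1)\Big\}. \tag{3.2}$$
We use three kinds of strata and their mirror images.

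- **No test.** The contribution is $\min(uw_0,vw_1)$.
- **Perfect test.** With masses $(1/z_0,1/z_1)$ and $\kappa=1$, the contribution is $\min(w_0/z_0,w_1/z_1,1)$.
- **Partial test.** With masses $(u,v+v')$ and a test that identifies a mass $v'$ of the cases, the contribution is $\min(uw_0,\kappa+vw_1)$ whenever $v'w_1\ge\kappa$.

Section S2 shows that mixtures of these functions reproduce the Legendre transform of $F$ locally, up to an affine term. One more stratum supplies that term. The cost of each test is implemented as a delay before its result appears.

### 3.2. A growing staircase of ROC curves

For Theorem 2.3, fix $n\ge1$. Put $G_{ij}=F(2^{-i},2^{-j})$ for $0\le i,j\le n$, and put $G_{ij}=\infty$ for all other $i,j\ge1$. A pair $(i,j)$ of positive integers is a *cell*, lying in row $i$ and column $j$. For cells with $G_{ij}<\infty$, supermodularity gives
$$m_{ij}:=G_{ij}-G_{i-1,j}-G_{i,j-1}+G_{i-1,j-1}\ge0,\qquad G_{ij}=\sum_{i'\le i,\ j'\le j}m_{i'j'} .$$

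The aim is to attach the cost $m_{ij}$ to a group with masses about $(2^{-i},2^{-j})$. A rule must resolve this group if both of its error targets are much smaller than these masses. Separate strata for the cells will not do, because the masses along a row add up. Instead, we let the same patients pass through the cells, in order of increasing $G_{ij}$.

List the cells with finite $G_{ij}$ as $z_1,\dots,z_N$ in nondecreasing order of $G_{ij}$, breaking ties by increasing $i+j$. Then $D_k=\{z_1,\dots,z_k\}$ is closed downwards. Write its maximal cells as $(i_l,j_l)$, $1\le l\le s$, with
$$0=i_0<i_1<\dots<i_{s+1}=\infty,\qquad \infty=j_0>j_1>\dots>j_{s+1}=0 .$$
The minimal cells outside $D_k$, which we call its *corners*, are $(i_l+1,\,j_{l+1}+1)$ for $0\le l\le s$. In particular, $z_{k+1}$ is a corner of $D_k$.

Let $\mathcal E_k$ be the experiment whose outcomes are these corners, with masses
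$$u_l=2^{-i_l}-2^{-i_{l+1}},\qquad v_l=2^{-j_{l+1}}-2^{-j_l}. \tag{3.3}$$
Both sequences sum to one. The first is nonincreasing and the second is nondecreasing, so the likelihood ratios $v_l/u_l$ are nondecreasing. By the Neyman–Pearson lemma, the optimal error pairs of $\mathcal E_k$ form the polygon with vertices $(2^{-i_l},2^{-j_l})$. Since $D_{k-1}\subset D_k$, the ROC curve of $\mathcal E_k$ dominates that of $\mathcal E_{k-1}$.

We now use a theorem of Blackwell (1953). For a binary outcome, if the optimal ROC curve of one experiment dominates that of another, then the second can be generated from the first by a Markov kernel that does not depend on the outcome.

> **Algorithm 1. A monitoring process for $F$.**
>
> 1. Given $Y$, draw $S_N$ from $\mathcal E_N$. For $k=N,\dots,1$, draw $S_{k-1}$ from $S_k$ using such a kernel from $\mathcal E_k$ to $\mathcal E_{k-1}$.
> 2. Put $\pi_k=P(S_{k-1}=z_k)$ and $t_k=\lceil m_{z_k}/(c\pi_k)\rceil$. Choose $c>0$ so small that $m_{z_k}\le c\,t_k\pi_k\le(1+\varepsilon/5)\,m_{z_k}$ for every $k$.
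> 3. Display $S_0$ at time 1. If $S_{k-1}=z_k$, display $S_k$ exactly $t_k$ steps after $S_{k-1}$. Otherwise display it together with $S_{k-1}$.
> 4. Let $X_t$ list the symbols displayed by time $t$. Set $T=2+\sum_kt_k$ and $C_t=c(t-1)$.

An accurate rule must wait through almost all of the delay at each large group, which gives the lower bound in (2.3). The upper bound is harder, because a rule that abandons small groups incurs new errors whenever those groups are refilled. Section S3 uses the ordering by $G_{ij}$ to show that a row is either cheap enough to wait for or is refilled only a limited number of times.

## 4. Examples

### 4.1. Brownian observations

Consider the continuous-time problem with unlimited horizon, unit cost per unit time and Kullback–Leibler rate $I$. Wald's formula for the expected sample size is then exact (Dvoretzky, Kiefer and Wolfowitz, 1953). For $\alpha_0+\alpha_1<1$,
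$$\Gamma(\alpha)=I^{-1}\{p_0\,\mathrm{kl}(\alpha_0,1-\alpha_1)+p_1\,\mathrm{kl}(\alpha_1,1-\alpha_0)\},$$
where $\mathrm{kl}$ is the divergence between two Bernoulli laws. The associated measure on the ROC square has density
$$\partial_0\partial_1\Gamma(\alpha)=\frac1I\left\{\frac{p_0}{\alpha_1(1-\alpha_1)}+\frac{p_1}{\alpha_0(1-\alpha_0)}\right\}.$$
On the exponent scale this surface is linear. Corollary 2.1 shows that other processes can produce interactions such as $xy$ or $\min(x,y)$. No process can produce $\max(x,y)$, which is not supermodular.

### 4.2. Checking and repairing fitted rules

Suppose that four rules for the same population have the hypothetical operating characteristics below.

| Rule | Specificity | Sensitivity | Cost |
|---|---|---|---|
| A | 0.9 | 0.9 | 0.60 |
| B | 0.8 | 0.8 | 0.20 |
| C | 0.9 | 0.8 | 0.45 |
| D | 0.8 | 0.9 | 0.45 |

None is dominated by a mixture of the others and the constant decisions, so a convexity check finds no fault. However, C and D cost 0.90 together, whereas A and B cost 0.80. By Proposition 2.1, at least one of C and D exceeds its optimal cost by 0.05 or more.

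The repair needs no retraining. Suppose that $A\wedge B$ has error rates $(0.05,0.25)$. Use it with probability $1/2$, and use each of A and B with probability $1/4$. This mixture has the error rates of C. Replacing $A\wedge B$ by $A\vee B$ gives those of D, and the two mixtures cost 0.80 together.

## 5. Discussion

Convexity and supermodularity play the role for timely classification that concavity plays for ROC curves. They hold for every monitoring process. Together with the comparison to constant decisions, their strict forms are locally sufficient. They are also globally sufficient up to universal factors. The exchange argument works patient by patient, so the necessary conditions extend to patient-specific costs.

We have not obtained an exact global description on the original error scale. Proposition 2.2 shows that such a description must contain further inequalities. The constants in Theorem 2.3 are large, and we have not optimized their dependence on $\varepsilon$. Both constructions choose the horizon freely, so a prescribed short horizon may impose more restrictions. Finally, the check in Section 4.2 concerns population quantities, and its use on a validation sample requires an allowance for sampling error.

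## Supplement: Proofs

### S1. Proofs of Proposition 2.1 and Theorem 2.1

**Proof of Proposition 2.1.** Run both rules on the same patient. If their decisions agree, then $\rho\wedge\rho'$ and $\rho\vee\rho'$ both return that decision, one at time $\min(\tau,\tau')$ and the other at time $\max(\tau,\tau')$. If the decisions differ, then $\rho\wedge\rho'$ stops with the negative rule and $\rho\vee\rho'$ stops with the positive rule. Hence
$$e(\rho\wedge\rho')+e(\rho\vee\rho')=e+e',\qquad \gamma(\rho\wedge\rho')+\gamma(\rho\vee\rho')=\gamma(\rho)+\gamma(\rho'). \tag{S.1}$$

Unless one of $e,e'$ is strictly smaller in both coordinates, the original rules already have the required errors. So suppose that $h=(e'-e)/2$ has positive coordinates, and put $\bar e=(e+e')/2$. We have $e_0(\rho\wedge\rho')\le e_0$ and $e_1(\rho\wedge\rho')\ge e_1'$. Therefore
$$e(\rho\wedge\rho')=\bar e+(-k_0h_0,\ k_1h_1)\qquad\text{for some }k_0,k_1\ge1 .$$
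Put $t=2/(k_0+k_1)$ and $s=(k_0-k_1)/(k_0+k_1)$. Then $t+|s|\le1$, because $\min(k_0,k_1)\ge1$.

Mix $\rho\wedge\rho'$, $\rho'$ and $\rho$ with probabilities $t$, $(1-t+s)/2$ and $(1-t-s)/2$. Since $s-tk_0=-1$ and $s+tk_1=1$, the resulting errors are $\bar e+(-h_0,h_1)=(e_0,e_1')$. Mix $\rho\vee\rho'$, $\rho$ and $\rho'$ with the same three probabilities. By (S.1), its errors are $(e_0',e_1)$, and the two costs have the stated sum. ∎

**Proof of Theorem 2.1.** Monotonicity is immediate, and randomization gives convexity. The constant decisions give $\Gamma(1,0)=\Gamma(0,1)=0$.

Let $\alpha\le\alpha'$, and take any rules feasible for $\alpha$ and $\alpha'$. Proposition 2.1 turns them into rules feasible for $(\alpha_0,\alpha_1')$ and $(\alpha_0',\alpha_1)$ with the same total cost. Taking infima proves (2.1).

The second condition in (2.2) is the tangent-plane inequality at $(1,0)$ and $(0,1)$. The last two are the differential forms of convexity and (2.1). ∎

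### S2. Proof of Theorem 2.2

Let $w^*=-\nabla F(\alpha^*)$. Its coordinates are positive by the strict form of (2.2). Let $\alpha(w)$ be the local inverse of $-\nabla F$, and put
$$V(w)=F(\alpha(w))+w\cdot\alpha(w).$$
Then $V$ is $C^3$ and $\nabla V=\alpha(w)$. The matrix $H=-\nabla^2V(w^*)=\{\nabla^2F(\alpha^*)\}^{-1}$ is positive definite, with $H_{01}<0$. We construct a process whose risk (3.1) equals $V$ on a small square $B_\delta$ with center $w^*$ and side $\delta$.

*Step 1: splitting the Hessian.* Let $d(w)=(w_1,-w_0)^\top$. For small $a_2>0$, the matrix $H'=H-a_2d(w^*)d(w^*)^\top$ is still positive definite, with $H'_{01}<0$. Hence there is a one-parameter family of $u,v>0$ with
$$uv=-H'_{01},\qquad u^2<H'_{00},\qquad v^2<H'_{11}.$$
Choose a member for which the linear form $\xi(w)=uw_0-vw_1$ has $\xi^*:=\xi(w^*)\ne0$. Define
$$\psi(\xi)=-\tfrac12(\xi-\xi^*)^2+\tfrac b6(\xi-\xi^*)^3,\qquad W(w)=V(w)-\psi(\xi(w)).$$
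For every $b$,
$$-\nabla^2W(w^*)=\operatorname{diag}(a_0,a_1)+a_2\,d(w^*)d(w^*)^\top,\qquad a_0,a_1,a_2>0. \tag{S.2}$$

*Step 2: perfect tests.* Define the operator $\mathcal Af=f-w_0\partial_0f-w_1\partial_1f$, and put $\sigma=\partial_0\partial_1\mathcal AW$. Direct differentiation gives
$$\partial_0\partial_1\mathcal A(\psi\circ\xi)=uv\,(\psi''+\xi\psi''').$$
At $w^*$ this equals $uv(b\xi^*-1)$. Since $\xi^*\ne0$, we can fix $b$ so that $\sigma(w^*)>0$. For small $\delta$, we then have $\sigma>0$ and $\psi''\circ\xi<0$ on $B_\delta$.

The function
$$R(w)=\int_{B_\delta}\min(w_0/z_0,\ w_1/z_1,\ 1)\,\sigma(z)\,dz$$
is the contribution of a mixture of perfect-test strata with total weight $O(\delta^2)$. Its derivative $\partial_0R$ is the integral of $\sigma(z)/z_0$ over
$$\{z\in B_\delta:\ z_0>w_0,\ z_1<z_0w_1/w_0\}.$$
Moving $w$ by a distance $t$ changes this region by an area $O(\delta t)$. The same holds for $\partial_1R$. Thus $\nabla R$ is Lipschitz on $B_\delta$, with constant $O(\delta)$.

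Applying $\mathcal A$ under the integral gives
$$\mathcal AR(w)=\int_{\{z\in B_\delta:\ z\le w\}}\sigma(z)\,dz .$$
By the definition of $\sigma$, it follows that $\mathcal A(W-R)=\tilde f_0(w_0)+\tilde f_1(w_1)$ on $B_\delta$, for some $C^2$ functions $\tilde f_0,\tilde f_1$.

Solve the ordinary differential equations $f_y-w_yf_y'=\tilde f_y$ for $y=0,1$. Then $\mathcal A$ annihilates $W-R-f_0-f_1$, which is therefore homogeneous of degree one. So on $B_\delta$,
$$V(w)=\psi(\xi(w))+R(w)+f_0(w_0)+f_1(w_1)+w_1\chi(w_0/w_1), \tag{S.3}$$
where $\chi$ has a Lipschitz derivative.

*Step 3: concavity of the remaining terms.* Almost everywhere on $B_\delta$,
$$\nabla^2(W-R)=\operatorname{diag}(f_0'',f_1'')+w_1^{-3}\chi''\,d(w)d(w)^\top .$$
The two diagonal unit matrices and $d(w)d(w)^\top$ form a basis of the symmetric matrices, and this basis depends continuously on $w$. As $\delta\to0$, the left side converges uniformly to $\nabla^2W(w^*)$. Comparing with (S.2) shows that, for small $\delta$, the functions $f_0$, $f_1$ and $\chi$ are concave, with second derivatives bounded independently of $\delta$.

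On an interval $\mathcal I$, a concave function $f$ with Lipschitz derivative differs by an affine function from
$$x\mapsto\int_{\mathcal I}\min(x,\kappa)\{-f''(\kappa)\}\,d\kappa .$$
Applied to $\chi$, this expresses the last term of (S.3), up to a linear function, as a mixture of strata with no test.

For $\psi$, suppose first that $\xi^*>0$. Then
$$\min(\xi,\kappa)=\min(uw_0,\ \kappa+vw_1)-vw_1 ,$$
so $\psi\circ\xi$ is a mixture of partial-test contributions up to an affine function. A fixed, sufficiently large $v'$ serves for all of them. If $\xi^*<0$, use $-\xi$ and the mirror-image strata. The terms $f_0$ and $f_1$ are handled in the same way, using the linear forms $w_0$ and $w_1$.

All the intervals involved have length $O(\delta)$. The strata used so far therefore have total masses and total test cost $O(\delta)$. Their combined contribution and its gradient are also $O(\delta)$. Subtracting this contribution from $V$ leaves an affine function $\gamma'+\alpha'\cdot w$ on $B_\delta$, with $(\gamma',\alpha')\to(F(\alpha^*),\alpha^*)$ as $\delta\to0$.

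*Step 4: the last stratum.* The remaining patients have masses $(\bar u,\bar v)\to(1,1)$. Give them a test of total cost $\gamma'>0$ that splits them into groups with masses $(\alpha_0',\bar v-\alpha_1')$ and $(\bar u-\alpha_0',\alpha_1')$. For small $\delta$, the strict second condition in (2.2) gives
$$\gamma'+\alpha'\cdot w<\min(\bar uw_0,\bar vw_1)\qquad\text{on }B_\delta .$$
Hence (3.2) equals $\gamma'+\alpha'\cdot w$ for this stratum, and the total risk is $V$.

*Step 5: linear costs.* A tested stratum with masses $(u,v)$ has per-patient test cost $\kappa/(p_0u+p_1v)$. Over the strata used, these costs are bounded away from zero and infinity. Choose $c$ below all of them.

In each tested stratum, display the result after a delay with mean $\kappa/\{c(p_0u+p_1v)\}$. Let the delay be independent of the outcome and the result, and supported on two consecutive positive integers. Display nothing else. The delays are bounded, so the horizon is finite.

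It remains to check that abandoning the wait is never better than both options in (3.2). Suppose the delay equals $j$ with probability $\pi$ and $j+1$ otherwise. Let $c'$ be the stratum's cost per step, and let $\Delta$ be the reduction in weighted error due to the result. Abandoning before $j$ steps gains nothing. Abandoning after $j$ steps gains $\pi\Delta-jc'$. If this is positive, then $\Delta>c'$, and waiting to the end gains a further $(1-\pi)(\Delta-c')\ge0$. So (3.2) remains valid.

*Step 6: back to the cost surface.* Let $\tilde V$ be the risk (3.1) of the constructed process. It is concave, equals $V$ on $B_\delta$, and satisfies $\tilde V(w)=\inf_\alpha\{\Gamma(\alpha)+w\cdot\alpha\}$. The lower semicontinuous hull of the convex function $\Gamma$ is therefore $\sup_{w\ge0}\{\tilde V(w)-w\cdot\alpha\}$.

For $\alpha=\nabla V(w)$ with $w$ interior to $B_\delta$, the supremum is attained at $w$ and equals $F(\alpha)$. These points fill a neighborhood of $\alpha^*$. A convex function agrees with its lower semicontinuous hull on any open set where that hull is finite. Hence $\Gamma=F$ near $\alpha^*$. ∎

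### S3. Proofs of Theorem 2.3 and Corollary 2.1

Choose $n$ with $2^{-n}\le\varepsilon\alpha_{\min}/400$ and run Algorithm 1. We use three facts. First, by (3.3), a corner $(i,j)$ has masses satisfying
$$2^{-i}\le u\le2^{1-i},\qquad 2^{-j}\le v\le2^{1-j}. \tag{S.4}$$
Second, telescoping (3.3) gives, for all $i,j\ge0$,
$$P_0(\text{row of }S_k>i)\le2^{-i},\qquad P_1(\text{column of }S_k>j)\le2^{-j}. \tag{S.5}$$
Third, the kernels do not depend on $Y$. So every event $A$ determined by $S_0,\dots,S_k$ and independent randomization satisfies
$$P_0(A\mid S_k=z)=P_1(A\mid S_k=z). \tag{S.6}$$

**Lemma S1.** *For $1\le I,J\le n$ and $0<\delta<1/2$,*
$$\Gamma(\delta2^{-I},\delta2^{-J})\ge(1-2\delta)\,G_{IJ}.$$

*Proof.* Take a rule whose errors are at most $(\delta2^{-I},\delta2^{-J})$. Consider a cell $z_k=(i,j)\le(I,J)$ with $t_k\ge1$. Given $S_{k-1}=z_k$, let $\phi^+$ and $\phi^-$ be the probabilities of declaring positive and negative before $S_k$ is displayed.

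By (S.6), these probabilities are the same in both classes. By (S.4), $\phi^+2^{-i}\le\delta2^{-I}$ and $\phi^-2^{-j}\le\delta2^{-J}$. Thus $\phi^++\phi^-\le2\delta$. The expected cost incurred during this delay is therefore at least
$$c\,t_k\pi_k(1-2\delta)\ge(1-2\delta)\,m_{ij}.$$
The delays do not overlap, and $t_k=0$ only when $m_{z_k}=0$. Summing proves the claim when $G_{IJ}<\infty$.

If $G_{IJ}=\infty$, then $D_N$ has a corner $z\le(I,J)$. Given $S_N=z$, the same argument shows that each final decision has probability at most $\delta$. This is impossible, so no feasible rule exists. ∎

**Lemma S2.** *If $G_{IJ}<\infty$ for a cell $(I,J)$, and $q$ is a positive integer, then*
$$\Gamma(49q\,2^{-I},\ 49q\,2^{-J})\le(1+\varepsilon/5)(1+2/q)\,G_{IJ}.$$

*Proof.* Write $G=G_{IJ}$ and $(I,J)=z_M$. For $h\ge0$, put $\theta_h=1/\{q(h+1)(h+2)\}$. Then
$$\sum_{h\ge0}\theta_h=\frac1q,\qquad \sum_{h\ge0}\frac{2^{-h}}{\theta_h}=16q .$$
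Let $r_i(j)=\sum_{j'\le j}m_{ij'}$ if $G_{ij}<\infty$, and $r_i(j)=\infty$ otherwise. This is nondecreasing in $j$. Let $\ell_i(k)$ be the number of cells of $D_k$ in row $i$. It is nonincreasing in $i$ and nondecreasing in $k$. A corner of $D_k$ in row $i$ lies in column $\ell_i(k)+1$.

Define
$$I(k)=\min\{i\ge I:\ r_{i+1}(\ell_i(k)+1)>\theta_{i-I}\,G\}.$$
Then $I(k)\le n$, and $I(k)$ is nonincreasing in $k$. Define $J(k)$ in the same way, with rows and columns exchanged.

*The rule.* Read the symbols in order. On reading $S_k=(i,j)$ with $k<M$, declare positive if $i>I(k)$, declare negative if $j>J(k)$, and otherwise continue. The first two conditions cannot both hold, because $(I,J)\notin D_k$ and $S_k$ is minimal outside $D_k$.

On reading $S_M=(i,j)$, declare positive if $i>I$ and negative otherwise. In the latter case $j>J$, because $(I,J)\in D_M$. By (S.5), this last stage contributes at most $2^{-I}$ and $2^{-J}$ to the two error rates.

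*Cost.* The rule waits at the cell $z_{k+1}=(i,j)$ only if $k<M$, $i\le I(k)$ and $j\le J(k)$. The expected cost of that wait is at most $(1+\varepsilon/5)m_{ij}$. The cells $(i,j)\le(I,J)$ have total weight $G$.

Suppose the rule waits at $z_{k+1}=(i,j)$ with $i>I$. Then $I\le i-1<I(k)$ and $j\le\ell_{i-1}(k)$. By the definition of $I(k)$,
$$r_i(j)\le r_i(\ell_{i-1}(k)+1)\le\theta_{i-1-I}\,G .$$
Taking the largest such $j$ shows that the cells of row $i$ at which the rule waits have total weight at most $\theta_{i-1-I}G$. The rows beyond $I$ thus contribute at most $G/q$. The same holds for the columns beyond $J$, which proves the cost bound.

*Blocks of stages.* Fix $i\ge I$. The stages $k<M$ with $I(k)=i$ form an interval, which we divide into consecutive blocks. A block starting at $k_0$ has *label* $a=\ell_i(k_0)$. It consists of the stages $k\ge k_0$ of the interval for which $(i+1,a+1)\notin D_k$. It contains $k_0$, because $(i,a+1)\notin D_{k_0}$.

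We claim that there are at most $1/\theta_{i-I}$ blocks. Suppose there are $b\ge2$, with labels $a_1,\dots,a_b$. At the start of block $h+1$, the cell $(i+1,a_h+1)$ has been listed and the cell $(i,a_{h+1}+1)$ has not. The ordering of the cells therefore gives
$$G_{i+1,\,a_h+1}\le\min\{G,\ G_{i,\,a_{h+1}+1}\},\qquad h<b .$$
Also, the definition of $I(k)$ at the start of block $h$ gives
$$G_{i+1,\,a_h+1}=G_{i,\,a_h+1}+r_{i+1}(a_h+1)>G_{i,\,a_h+1}+\theta_{i-I}\,G,\qquad h<b .$$
Chaining these inequalities yields $G>(b-1)\theta_{i-I}G$. This rules out $G=0$, and gives $b\le1/\theta_{i-I}$ because $1/\theta_{i-I}$ is an integer.

*False positives in one block.* Consider a block with first stage $k_0$ and label $a$. By (S.5), stage $k_0$ contributes at most $2^{-i}$ to the false positive rate.

A patient who continues past stage $k_0$ has $S_{k_0}$ in a row $i'\le i$, and hence in column $\ell_{i'}(k_0)+1>a$. By (S.5), these patients have $P_1$-probability at most $2^{-a}$.

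At a later stage $k$ of the block, a positive decision is made only at a corner $(i',j')$ with $i'\ge i+1$. For such a corner,
$$j'=\ell_{i'}(k)+1\le\ell_{i+1}(k)+1\le a+1 .$$
By (S.4), its masses satisfy $u/v\le2^{1-i'+j'}\le2^{a+1-i}$. By (S.6), the $P_0$-probability of stopping there is $u/v$ times the $P_1$-probability of stopping there. These stopping events are disjoint, and each requires continuing past $k_0$. Their total $P_0$-probability is therefore at most $2^{a+1-i}\,2^{-a}=2\cdot2^{-i}$.

Each block thus contributes at most $3\cdot2^{-i}$. Adding all blocks and the last stage gives
$$e_0\le2^{-I}+\sum_{i\ge I}\frac{3\cdot2^{-i}}{\theta_{i-I}}=(1+48q)\,2^{-I}\le49q\,2^{-I}.$$
Exchanging rows with columns, and controls with cases, gives $e_1\le49q\,2^{-J}$. ∎

**Proof of Theorem 2.3.** Fix $\alpha\in[\alpha_{\min},1]^2$.

For the lower bound, put $\delta=\varepsilon/2$. Let $I,J$ be the largest integers with $\delta2^{-I}\ge\alpha_0$ and $\delta2^{-J}\ge\alpha_1$. Then $I,J\le n$ and $(2^{-I},2^{-J})\le4\alpha/\varepsilon$. If $I\le0$ or $J\le0$, then $F(4\alpha/\varepsilon)=0$. Otherwise, Lemma S1 and monotonicity give the bound.

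For the upper bound, put $q=\lceil3/\varepsilon\rceil$. Then $49q\le196/\varepsilon$ and $(1+\varepsilon/5)(1+2/q)\le1+\varepsilon$. Let $I,J$ be the smallest integers with $196\cdot2^{-I}\le\varepsilon\alpha_0$ and $196\cdot2^{-J}\le\varepsilon\alpha_1$. Then $1\le I,J\le n$ and $G_{IJ}\le F(\varepsilon\alpha/400)$. If $G_{IJ}=\infty$ there is nothing to prove, and otherwise Lemma S2 applies. ∎

**Proof of Corollary 2.1.** Necessity follows from Theorem 2.1. Reversing the order of both coordinates preserves supermodularity, and all three properties pass to pointwise limits.

For sufficiency, define
$$F_\lambda(\alpha)=g\big(\lambda^{-1}\log(1/\alpha_0),\ \lambda^{-1}\log(1/\alpha_1)\big)$$
on $(0,1)^2$, and $F_\lambda=0$ elsewhere. This is a supermodular surface, since (2.1) reduces to monotonicity when a coordinate of $\alpha'$ is at least one. Apply Theorem 2.3 with $\varepsilon=1/\lambda$ and $\alpha_{\min}=e^{-\lambda^2}$. At $\alpha=(e^{-\lambda x},e^{-\lambda y})$, the arguments of $g$ on both sides of (2.3) differ from $(x,y)$ by $O(\lambda^{-1}\log\lambda)$. Continuity completes the proof. ∎

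### S4. Proof of Proposition 2.2

**Part 1.** Each summand of $F$ is a convex nonincreasing function of a linear form with positive coefficients. It is therefore convex, nonincreasing and supermodular. All three summands vanish when $\alpha_0+\alpha_1\ge1$.

Suppose that $|\Gamma-F|\le\delta$ on $[\delta,1]^2$. Below, $O(\delta)$ hides only absolute constants. Since $F$ is Lipschitz, every rule satisfies
$$\gamma(\rho)\ge F(e(\rho))-O(\delta). \tag{S.7}$$
There are also rules $\rho_1,\rho_2,\rho_3$ with errors at most $(\delta,\tfrac13)$, $(\tfrac14,\tfrac14)$ and $(\tfrac13,\delta)$, respectively. Their costs are at most $\tfrac23+O(\delta)$, $O(\delta)$ and $\tfrac23+O(\delta)$.

Let $x=P_0(\varphi_2=0,\varphi_3=1)$. Then
$$e(\rho_2\wedge\rho_3)\le(\tfrac13-x,\ \tfrac14+\delta),\qquad e(\rho_2\vee\rho_3)\le(\tfrac14+x,\ \delta).$$
Apply (S.7) to both rules, using $F\ge2-4\alpha_0-4\alpha_1$ for the first and $F\ge1-\alpha_0-3\alpha_1$ for the second. With (S.1), this gives
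$$(4x-\tfrac13)+(\tfrac34-x)\le\tfrac23+O(\delta).$$
So $x\le\tfrac1{12}+O(\delta)$. Symmetrically, $P_1(\varphi_2=1,\varphi_1=0)\le\tfrac1{12}+O(\delta)$.

Now consider the rule that waits for $\rho_2$, then adopts the decision of $\rho_1$ if $\varphi_2=1$ and that of $\rho_3$ if $\varphi_2=0$. Both of its error rates are at most $\tfrac1{12}+O(\delta)$. Its cost is at most the sum of the three costs, which is at most $\tfrac43+O(\delta)$. But $F(\tfrac1{12},\tfrac1{12})=\tfrac{11}6$, which contradicts (S.7) for small $\delta$.

**Part 2.** Let $B=4K^2$ and take an integer $k>2K^2$. Consider a menu with three kinds of options:

- the two constant decisions, at cost zero;
- options with errors $x_l=(B^{-l},B^{l-k-2})$ for $1\le l\le k+1$, at cost zero;
- an option with no errors, at cost one.

Let $F(\alpha)$ be the least cost of a mixture of these options with errors at most $\alpha$. Then $F$ is convex, nonincreasing and at most one. It vanishes where $\alpha_0+\alpha_1\ge1$.

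For $1\le l\le k$, put $y_l=(B^{-l-1},B^{l-k-2})$. Every free option has an error rate at least $B$ times the corresponding coordinate of $y_l$. A mixture with errors at most $K^2y_l$ therefore gives the free options total weight at most $2K^2/B=1/2$. Hence $F(K^2y_l)\ge1/2$.

A cost surface obeying the stated bounds would satisfy
$$\Gamma\le K,\qquad \Gamma(Kx_l)=0,\qquad \Gamma(Ky_l)\ge\frac1{2K}.$$
Let $\bar y_l$ be the coordinatewise minimum of $y_1,\dots,y_l$. The points $\bar y_l$ and $y_{l+1}$ have coordinatewise minimum $\bar y_{l+1}$ and maximum $x_{l+1}$. By Theorem 2.1,
$$\Gamma(K\bar y_{l+1})\ge\Gamma(K\bar y_l)+\Gamma(Ky_{l+1}).$$
It follows that $\Gamma(K\bar y_k)\ge k/(2K)>K$, a contradiction. ∎
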